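# Urban Ridesharing without a Central Node: Order-Optimal Regret on a Fixed Map from Messages Carried by the Taxis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid dispatch architectures let taxis decide locally and synchronize through a central node from time to time. We determine how worst-case regret in profit depends on this synchronization. In our model, $N$ taxis start evenly spread over $m$ cells and share a clock. At most one request arrives per time slot, and trips last at most $L\le N/(4m)$ slots. Requests have bounded profits and are independent, with unknown laws that may change arbitrarily. Regret is measured against all plans whose expected net displacement never exceeds $k$ taxis, where $1\le k\le N$. If the central node is used at most once per $\tau$ slots on average, the minimax long-run regret per slot is $(k+\min\{\tau,L\})/N$, up to a factor polynomial in $m$. The rate $(k+L)/N$ is attained with no central node and no connectivity assumption. Cells that see the same request compare bids, and all other information travels inside taxis that are serving customers. The lower bound covers adaptively triggered updates. Hence, on a fixed map, updates less frequent than one per maximal trip time cannot improve the order of worst-case regret.**

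***Index Terms*—Autonomous Vehicles, Distributed Algorithms, Backpressure, Regret Bounds**

## I. Introduction

A taxi that accepts a customer earns a fare and also moves supply across the city. A good dispatch decision therefore depends on conditions at a destination that the taxi cannot observe. A central node supplies this information, but an operator must decide how often to use it and what to do without it.

Riviere, Rahili, and Chung [1] proposed combining consensus-based learning with infrequent central updates, in order to maximize profit under unknown and changing demand. Their bounds, and those of the sequel [2], concern the accuracy of a value table rather than profit. The analysis in [1] also needs a communication graph that is always connected, and in their Chicago experiment airport trips disconnect it. We address the underlying design question: how much profit must a fleet give up when central updates are rare or absent and nothing keeps it connected?

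*Literature Review:* When demand is known, closed queueing models give guarantees for static policies [3], [4] and state-dependent assignment [5]. The closest work on unknown demand is Mirror Backpressure, by Kanoria and Qian [6]. With instantaneous trips and strongly connected demand, it loses $O(N/T+1/N+\sqrt{\eta N})$ per customer over $T$ customers, where $\eta$ is the rate of change of demand. It reads the current supply at both ends of every trip.

Backpressure originates with Tassiulas and Ephremides [7], and Neely [8] compared it with lookahead policies on arbitrary inputs. It tolerates bounded errors in queue information [10], and has been adapted to intermittently connected networks [11]. Message ferrying [12] also uses vehicles to transport data, and some vehicle routing problems need no explicit communication [13]. Trade-offs between local information and delayed global information are studied in [14], [15].

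Our setting has a further difficulty. The only carriers of information are the taxis being controlled, and they can go only where customers ask to go. Cells on a one-way loop may each believe that the next cell is full, so that no taxi moves and no belief is corrected. Repeated probing can instead lose the fleet in a dead end. We know of no earlier profit guarantee for arbitrary demand under this information structure.

We borrow the quadratic potential from [7], [8], and use invariants over subsets of cells in the spirit of [9]. Age of information comes from [16] and is applied to network state in [17]. Vector timestamps [18] and the use of the oldest timestamp to prevent deadlock [19] are classical.

*Main Contributions:* For the model of Sec. II, we prove the following.

- A bid that pays a taxi for the news it carries has regret $O(m^4(k+L+m)/N)$ per slot without central updates. This holds for $L$ up to order $N/m^2$ and horizons up to order $N^2/m^6$ (Theorem 2).
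- A courier protocol that neither deadlocks nor drains a cell gives regret $O(m^8(k+L+m^5)/N)$ per slot for every horizon (Theorem 3).
- A lower bound for arbitrary update triggers gives the minimax order $(k+\min\{\tau,L\})/N$, for fixed $m$, $1\le k\le N$ and $L\le N/(4m)$ (Theorems 4 and 5).
- For fixed $m$ and $L$, we recover the rate of [6] against a clairvoyant fleet of the same size, without a central node or connected demand (Corollary 1). Unlike [6], we require an even initial placement and do not treat pricing.

Section II gives the model, Sec. III the bounds, and Sec. IV their consequences for drifting and periodic demand. Section V concludes. Two general lemmas are proved in the Appendix.

## II. Mathematical Preliminaries

### A. Notation and Definition

The cells are $S=\{1,\dots,m\}$, with $m\ge2$. An *edge* is an ordered pair of distinct cells. The unit vector of cell $s$ is $\mathbf 1_s$. For $v\in\mathbb R^m$ and $A\subseteq S$, write $v(A)=\sum_{s\in A}v_s$ and $\operatorname{sp}(v)=\max_s v_s-\min_s v_s$. The parameters $N,L,T\ge1$ and $k\ge0$ are integers, and $\tau\in\{1,2,\dots,\infty\}$.

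### B. Fleet Formulation

Slot $t$ brings a request $c_t=(O_t,d_t,r_t,\ell_t)$. The set $O_t\subseteq S$ contains the cells from which it can be served, and is empty if there is no customer. The destination is $d_t$.

The request is immediately rejected or given to an idle taxi in some $o\in O_t$. That taxi earns the profit $r_t(o)\in[-1,1]$. It becomes idle in $d_t$ at the start of slot $t+\ell_t(o)$, where $1\le\ell_t(o)\le L$. Taxis do not move otherwise.

### C. Regret Formulation

A *plan* specifies numbers $\varphi_t(c,o)\ge0$ with $\sum_{o\in O_t}\varphi_t(c_t,o)\le1$. Its profit and displacement are
$$\sum_{t\le T}\mathbb E\sum_{o\in O_t}\varphi_t(c_t,o)r_t(o),\qquad Z_t=\sum_{u\le t}\mathbb E\sum_{o\in O_u}\varphi_u(c_u,o)(\mathbf 1_{d_u}-\mathbf 1_o).$$
The plan is *$k$-balanced* if $\|Z_t\|_1\le2k$ for all $t\le T$. Let $\mathrm{OPT}_k$ be the largest profit of such a plan, and define
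$$\mathrm{Reg}_k=\mathrm{OPT}_k-\mathbb E[\text{profit of the algorithm}].$$

Plans ignore travel times and taxi availability. The value $\mathrm{OPT}_0$ is the usual fluid benchmark, summed over slots. Also, $\mathrm{OPT}_k$ bounds the expected profit of any clairvoyant fleet of $k$ taxis. To see this, take $\varphi_t(c,o)$ to be the probability that the fleet dispatches from $o$ given $c_t=c$.

### D. Assumptions

**Assumption 1.** *The requests are independent. Their laws $\lambda_1,\lambda_2,\dots$ are finitely supported, unknown, and otherwise arbitrary.*

**Assumption 2.** *Every cell starts with at least $\lfloor N/m\rfloor$ idle taxis. All taxis know $m,N,L,\tau$ and the slot number.*

**Assumption 3.** *The idle taxis in a cell share a memory. Request $c_t$ is shown only to the cells in $O_t$, which may confer during that slot. A dispatched taxi may carry a message to its destination. The only other communication is a central update, which instantly pools all memories and may be triggered by any rule. On every input, the expected number of updates in $T$ slots is at most $T/\tau$.*

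Assumption 1 includes every deterministic request sequence. Some condition on initial placement is needed, since taxis might otherwise all start in a cell with no outgoing demand. The conferring in Assumption 3 follows [1], where taxis that sense the same customer are neighbors. Our distributed algorithms use it only to choose who serves the request. The case $\tau=1$ is full central control, and $\tau=\infty$ forbids central updates.

For each dispatch rule, we show that every cell starts every slot with at least two idle taxis of each kind in use. By induction on slots, all prescribed rides are possible and a taxi remains to keep each cell's memory. Ties are broken by cell index.

## III. Main Results: Dispatch with Limited Communication

Let $X_s(t)$ be the number of taxis dispatched toward $s$ before slot $t$, minus the number dispatched from $s$. Define $x_s(t)$ in the same way, but count an incoming taxi only once it has arrived. Cell $s$ knows $x_s(t)$. At most one taxi leaves per slot, so
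$$0\le X_s(t)-x_s(t)\le L-1,\qquad |X_s(t)-X_s(u)|\le|t-u|.\tag{1}$$

In the bidding rules below, the highest bidder serves the request if its bid is positive. We write $b_t^+$ for that winning bid, and set $b_t^+=0$ if no taxi is dispatched by bidding.

### A. Centralized Updates

We begin with the standard backpressure argument, which covers frequent updates.

**Theorem 1.** *If $L\le N/(4m)$ and $\tau<\infty$, there is an algorithm with $\mathrm{Reg}_k\le40m^2(k+\tau)T/N$ for all $k$ and $T$.*

*Proof:* Let $\kappa=\lfloor N/(4m^2)\rfloor$. If $\tau>\kappa$, rejecting everything meets the bound, since $\mathrm{OPT}_k\le T$. Otherwise, update at the start of slots $\tau+1,2\tau+1,\dots$. Let $\tilde X$ be the value of $X$ at the last update, initially zero. Cell $o\in O_t$ bids
$$r_t(o)+(\tilde X_o-\tilde X_{d_t})/\kappa.$$

Every ride from $o$ to $d$ has $X_d-X_o<\kappa+2\tau<4\kappa$. Lemma 6(b) gives $X_s\ge-2\kappa(m-1)$. By (1), each cell has at least $3N/(4m)-2m\kappa\ge m\kappa\ge2$ idle taxis.

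Lemma 5 with $U_t=-X(t)/\kappa$ and $\beta_t=b_t^++2\tau/\kappa$ gives
$$\mathrm{OPT}_k\le\mathbb E\sum_t b_t^++(2\tau+4k)T/\kappa.$$
By Lemma 6(c), the profit is at least $\sum_t b_t^+-(2\tau+1)T/\kappa$. The result follows from $\kappa\ge N/(8m^2)$. ∎

### B. Distributed Dispatch: Paying for News

Fix an integer $\kappa\ge1$ and an age limit $H\in\{1,2,\dots,\infty\}$. A *record* of cell $v$ is a pair $(u,x_v(u))$. Each cell $o$ keeps the newest record it has received of each $v$, initially $(1,0)$. Denote its timestamp by $\theta^o_v(t)$. In every slot, after arrivals, each cell renews its own record. A taxi dispatched by bidding carries all records of its origin.

Let $\sigma^{od}$ be the vector of timestamps carried by the last such taxi on $(o,d)$, initially all ones. Define *knowledge*, *news*, and *age* by
$$K_o(t)=\sum_v\max\{\theta^o_v(t),t-H\},$$
$$n_{od}(t)=K_o(t)-\sum_v\max\{\sigma^{od}_v,t-H\},\qquad a_{od}(t)=t-\theta^o_d(t).$$
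The function $K_o$ is nondecreasing, with $K_o(1)=m$ and $m(t-H)\le K_o(t)\le mt$. Also $0\le n_{od}\le mH$.

An edge $(o,d)$ is *open* if $a_{od}\le H$, and *closed* otherwise. Let $d=d_t$, and let $\hat x_d$ be the value in $o$'s record of $d$. If $(o,d)$ is open, cell $o\in O_t$ bids
$$b_t(o)=r_t(o)+\frac{x_o(t)-\hat x_d-a_{od}(t)+2n_{od}(t)}{\kappa}.\tag{2}$$
It does not bid on a closed edge. If $o=d$, it bids $r_t(o)$, and we put $n_{oo}=0$.

The age term guards against a destination that has filled up. On its own, it could stop all traffic. The next lemma shows that the news term offsets it, up to a difference of cell values and a small error. Define
$$V_t(s)=-\frac{X_s(t)+2K_s(t)}{\kappa},\qquad \varepsilon_t=\frac{L+2\sum_s[K_s(t+L)-K_s(t)]}{\kappa},$$
where the run is continued with empty requests after slot $T$.

**Lemma 1.** *Suppose the taxis counted in $X$ and $x$ are dispatched only by the bids (2). Bidding may be skipped in some slots, and records may also spread by other means. Then the following hold on every sample path.*

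*(a) Every bidder $o$ satisfies, with $d=d_t$,*
$$r_t(o)+V_t(d)-V_t(o)-\varepsilon_t\le b_t(o)\le r_t(o)+\frac{X_o(t)-X_d(t)+L+2n_{od}(t)}{\kappa}.$$

*(b) The total news of the rides in $T$ slots is at most $m^3T$. Their profit is at least $\sum_t b_t^+-(1+L+2m^3)T/\kappa$.*

*(c) We have $\sum_{t\le T}\varepsilon_t\le5m^2LT/\kappa$ and $\sum_{t<T}\operatorname{sp}(V_{t+1}-V_t)\le3m^2T/\kappa$.*

*Proof:* (a) The case $o=d$ is immediate. Otherwise, write $a=a_{od}(t)$ and $n=n_{od}(t)$. By (1),
$$X_o-X_d-L-2a\le x_o-\hat x_d-a\le X_o-X_d+L.\tag{3}$$
This proves the upper bound.

The last taxi sent on $(o,d)$ has arrived by slot $t+L$, so $\theta^d(t+L)\ge\sigma^{od}$. Thus each term $\max\{\sigma^{od}_v,t-H\}$ is at most the corresponding term of $K_d(t+L)$. For $v=d$, openness makes the former at most $t-a$, while the latter is $t+L$. Therefore
$$n-a\ge K_o(t)-K_d(t+L).$$
Substituting this and the left side of (3) into (2) proves the lower bound.

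(b) Consider a ride on $(o,d)$ in slot $t$. Let $t'$ be the slot of the previous one, or $1$ if there is none. Then $n_{od}(t)\le K_o(t)-K_o(t')$. These terms telescope to at most $mT$ on each edge. For the profit, sum the upper bound in (a) over the rides and use Lemma 6(c).

(c) After cancellation, $\sum_{t\le T}[K_s(t+L)-K_s(t)]$ consists of $\min\{L,T\}$ differences, each at most $m(T+L)$. It is therefore at most $2mLT$, which proves the first bound. The spans of the increments of $X$ sum to at most $2T$, and those of $K$ to at most $m^2T$. This proves the second. ∎

**Theorem 2.** *Let $\kappa=\lfloor N/(4m^2)\rfloor$ and $H=\infty$. If $L\le\kappa$ and $T\le\kappa^2/m^2$, then the bids (2), with no central updates, give*
$$\mathrm{Reg}_k\le48m^4(k+L+m)T/N\quad\text{for all }k.$$

*Proof:* By Lemma 1(a), a ride with $X_d-X_o\ge4\kappa$ must have $n_{od}>\kappa$. By Lemma 1(b), there are at most $m^3T/\kappa\le m\kappa$ such rides. Lemma 6(b) and (1) then show that each cell has at least
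$$4m\kappa-2\kappa(m-1)-m\kappa-L\ge2$$
idle taxis.

All edges are open, so Lemma 5 applies with $U_t=V_t$ and $\beta_t=b_t^++\varepsilon_t$. By Lemma 1, the regret is at most
$$(1+L+2m^3+5m^2L+6m^2k)T/\kappa\le6m^2(k+L+m)T/\kappa.\tag{4}$$
Finally, $\kappa\ge N/(8m^2)$. ∎

### C. Couriers for Unbounded Horizons

Over a long horizon, paying for news can drain a cell into a dead end. A finite age limit prevents this, but closed edges must then be reopened. We reserve some taxis as *couriers* for this purpose. They too move only by serving requests.

Set
$$H=\lfloor N/(4m^3)\rfloor,\qquad\kappa=mH,\qquad M=m^5,\qquad B=2m^3.$$
Assume for now that $N\ge8m^{12}$ and $L\le H$. Each cell designates $2m\kappa$ taxis as *ordinary*. The rest are couriers, and there are at least $2m\kappa\ge4mM^2$ of them. Only ordinary taxis are counted in $X$ and $x$.

Slot $t$ belongs to *epoch* $\lceil t/H\rceil$. A *convoy* is a group of couriers sent along one edge, one per suitable request. Its last courier carries a *letter*. The protocol keeps the following data.

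- Each cell $s$ has a balance $y_s$, initially zero.
- Each cell $s$ has a *report* on each cell $v$. It consists of an epoch number $w^s_v$ and the balance of $v$ at the beginning of that epoch, initially $(1,0)$. Reports spread only through letters.
- For each edge $e=(o,d)$, cell $o$ stores a *stamp* $j_e$, a vector $u^e$, and a status, *free* or *busy*. Initially $j_e=1$, $u^e=(1,\dots,1)$, and the edge is free.

**Algorithm 1** (one slot, in epoch $J$)

1. *Refresh.* Process ordinary arrivals and renew each cell's own record. If the slot begins an epoch, each cell $s$ sets its report on itself to $(J,y_s)$.
2. *Deliver.* Process, one at a time, the convoys whose last courier left $L$ slots ago. For a convoy on $(o,d)$, cell $d$ merges the letter, keeping the newest records and reports. Its size is subtracted from $y_o$ and added to $y_d$. The edge becomes free.
3. *Stamp.* For each edge $e=(o,d)$, if $w^o_d\ge j_e$, set $j_e=J$.
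4. *Launch.* Launch a convoy on each free edge $e=(o,d)$ for which
$$\min\{w^o_v,j_e\}>u^e_v\quad\text{for some }v.\tag{5}$$
The edge becomes busy, and $u^e$ is set to $w^o$. The letter is a copy of $o$'s present records and reports. The size is $M$ if $o$'s report on $d$ shows a balance below $y_o$, and $1$ otherwise.
5. *Serve.* If some $o\in O_t$ has a convoy on $(o,d_t)$ with couriers still to leave, one such courier serves the request, whatever its profit. Otherwise use the bids (2).

Both ends can carry out step 2 locally, because the last courier reports its departure slot and the convoy size. Messages contain $O(m)$ integers.

We first rule out deadlock.

**Lemma 2.** *After step 4, every edge on a directed cycle of free edges is open.*

*Proof:* On a free edge $e=(o,d)$, every letter has been delivered and (5) fails. Hence
$$w^d_v\ge u^e_v\ge\min\{w^o_v,j_e\}\quad\text{for all }v.$$
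Let $j$ be the least stamp on the cycle. Each cell $v$ has $w^v_v=J\ge j$. Following the cycle from $v$ gives $w^s_v\ge j$ for all $s,v$ on it.

An edge $(o,d)$ with stamp $j$ therefore has $w^o_d\ge j$, and step 3 forces $j=J$. So all cells on the cycle hold reports on each other from the current epoch. Letters carry records along with reports, so they also hold records of each other from this epoch. These have age less than $H$. ∎

Next, an edge can launch only a bounded number of convoys without hearing back from its destination.

**Lemma 3.** *(a) At most $m^3T/H$ convoys are launched in $T$ slots.*

*(b) Fix a moment after step 1 of a slot in epoch $J$. On each edge $e=(o,d)$, fewer than $B$ later launches have $w^o_d\le J$.*

*Proof:* (a) Each launch on $e$ increases $\sum_v u^e_v$. This sum starts at $m$ and stays at most $m\lceil T/H\rceil$.

(b) We first count later launches with $j_e\le J$. At the given moment there are $m$ cells and at most $m(m-1)$ undelivered letters. For each $v$, they hold at most $m^2$ different epoch numbers for $v$, one of which is $J$. Every later number is a copy of one of these or exceeds $J$. Thus $\min\{w^o_v,J\}$ increases at most $m^2-1$ more times.

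By (5), each such launch after the first needs an increase in one of these $m$ quantities since the previous launch. There are consequently at most $m^3-m+1$ such launches.

Suppose the stamp is raised to some $J'>J$ while $w^o_d\le J$. This happens in epoch $J'$, and the stamp then stays at $J'$ for as long as $w^o_d\le J$. Apply the same count from the moment of this raise, with $J'$ in place of $J$. The total is at most $2(m^3-m+1)<B$. ∎

The next lemma is the reason for the two convoy sizes. A depleted region can keep launching convoys only if it also receives them. Apart from boundedly many exceptions, it receives large convoys and sends small ones.

**Lemma 4.** *On every request sequence, $y_s\ge-2M^2(m-1)$ at all times.*

*Proof:* Let $G=2M^2$ and $f(A)=G|A|(m-|A|)$. We show that $y(A)\ge-f(A)$ for all $A\subseteq S$.

Suppose this first fails after a delivery $D_1$, for a set $A$. The balances sum to zero, so $A$ is nonempty and proper. Let $D_0$ be the last delivery, no later than $D_1$, immediately before which $y(A)\ge-f(A)+G$. It exists because this inequality holds initially. Just after $D_0$,
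$$y(A)\ge-f(A)+G-M,\tag{6}$$
so $D_0\ne D_1$.

Call the time strictly between $D_0$ and $D_1$ the *window*. In the window, all the set inequalities hold and $y(A)<-f(A)+G$. By Lemma 6(a), a single number $h$ satisfies
$$y_s<h<y_v\quad\text{for all }s\in A,\ v\notin A\tag{7}$$
throughout the window.

Consider the convoys between $A$ and its complement that are delivered after $D_0$, up to and including $D_1$. Let $J$ be the epoch of $D_0$. Call such a convoy on $(o,d)$ *informed* if it was launched in the window with $w^o_d>J$. The report it used was then written in the window. By (7), an informed convoy has size $M$ if it enters $A$, and size $1$ if it leaves $A$. By Lemma 3(b), each edge has at most $B$ uninformed convoys, including at most one launched before the window.

Let $\Gamma=|A|(m-|A|)$ be the number of crossing edges in each direction, so that $\Gamma B\le M/2$. Let $I$ be the number of these convoys that enter $A$. Their deliveries divide the window into at most $I+1$ pieces.

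In a piece that begins in epoch $J'$, no letter from outside is delivered in $A$. Thus $w^o_d\le J'$ throughout that piece for all $o\in A$ and $d\notin A$. By Lemma 3(b), each outgoing edge has fewer than $B$ launches per piece. It therefore has at most $B(I+1)$ deliveries in total.

The change in $y(A)$ from just after $D_0$ to just after $D_1$ is consequently at least
$$M(I-\Gamma B)-\Gamma B(I+1)-M\Gamma B\ge-\Gamma B(2M+1)\ge-M^2-M/2.$$
Together with (6), this gives $y(A)\ge-f(A)+M^2-3M/2\ge-f(A)$ after $D_1$, a contradiction. ∎

**Theorem 3.** *For every $m,N,L$, there is a deterministic algorithm with no central updates such that, for all $k$ and $T$,*
$$\mathrm{Reg}_k\le264\,m^8(k+L+m^5)\,T/N.$$

*Proof:* If $N<8m^{12}$ or $L>H$, rejecting everything meets the bound. Otherwise use Algorithm 1.

We first check availability. By Lemma 4, a cell has at least
$$4mM^2-2M^2(m-1)-(m-1)M\ge2$$
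idle couriers, where the last term allows for undelivered convoys. By Lemma 1(a), each ordinary ride has $X_d-X_o<\kappa+L+2mH\le4\kappa$. Lemma 6(b) gives $|X_s|\le2\kappa(m-1)$, so at least $2\kappa-L\ge2$ ordinary taxis are idle in each cell. Since $\operatorname{sp}(K(t))\le\kappa$, we also obtain
$$r_t(o)+V_t(d_t)-V_t(o)\le4m-1.\tag{8}$$

Let $\rho_t(s)$ count the cells reachable from $s$ along free edges after step 4 of slot $t$, including $s$. On a free edge $(o,d)$ we have $\rho_t(d)\le\rho_t(o)$. If the edge is also closed, the inequality is strict, because Lemma 2 shows that $d$ cannot reach $o$. Put
$$U_t=V_t+4m\rho_t.$$
This vector is determined by earlier requests. All edges are free in slot 1, so $\operatorname{sp}(U_1)=0$.

Call slot $t$ *special* if $(o,d_t)$ is busy for some $o\in O_t$. Either a courier leaves in that slot, or the slot lies between the last departure and the delivery of a convoy. With $C=m^3T/H$, Lemma 3(a) shows that there are at most $(M+L)C$ special slots.

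For $o\in O_t$, we bound $r_t(o)+U_t(d_t)-U_t(o)$ in three cases.

- If the slot is not special and $o$ bids, it is at most $b_t^++\varepsilon_t$, by Lemma 1(a).
- If the slot is not special and $o$ does not bid, the edge is free and closed. The quantity is negative by (8).
- In a special slot, it is at most $4m-1+4m(m-1)=4m^2-1$.

Hence Lemma 5 applies with $\beta_t=b_t^++\varepsilon_t$, increased by $4m^2-1$ in special slots. Couriers ride only in special slots and lose at most $1$ per ride. The vector $\rho_t$ changes in at most $2C$ slots, and each change has span at most $2m$. Adding these contributions to (4) gives
$$\mathrm{Reg}_k\le\frac{6m^2(k+L+m)T}{\kappa}+4m^2(M+L)C+32m^2kC\le\frac{33m^5(k+L+M)T}{H}.$$
The result follows from $H\ge N/(8m^3)$. ∎

### D. The Value of Central Updates

**Theorem 4.** *Let $1\le k\le N$ and $L\le N$. For every $T$ and every randomized algorithm obeying Assumption 3, some deterministic request sequence has*
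$$\mathrm{Reg}_k\ge\frac{(k+\min\{\tau,L\})T}{5000N}-\frac N2.$$

*Proof:* Fix an integer $1\le q\le N$ and put $\delta=q/(8N)$. Divide time into $\lfloor T/(2q)\rfloor$ blocks of $2q$ slots, leaving the remainder empty. A *forward* request can be served only from cell 1 and goes to cell 2. A *backward* request is the reverse. All trips last $L$ slots.

We construct the blocks in order. Let $\xi_i\in[-N,N]$ be the expected number of forward rides minus backward rides before block $i$. Set $p_i=\xi_i/(2N)$. In block $i$, forward requests pay $\delta+p_i$ and backward requests pay $\delta-p_i$. These are deterministic numbers in $[-1,1]$.

A *two-way* block contains $q$ requests in each direction. The corresponding *one-way* block has empty slots in place of the backward requests. The comparison plan serves everything in two-way blocks and nothing in one-way blocks. Its profit $\pi_i$ in block $i$ is thus $2q\delta$ or $0$.

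Let $\nu_i$ be the algorithm's expected number of rides in block $i$, and let $\Delta_i=\xi_{i+1}-\xi_i$. Its expected profit is $\sum_i(\delta\nu_i+p_i\Delta_i)$. Since $2\xi_i\Delta_i=\xi_{i+1}^2-\xi_i^2-\Delta_i^2$, its regret against the plan is at least
$$\sum_i g_i-\frac N4,\qquad g_i=\pi_i-\delta\nu_i+\frac{\Delta_i^2}{4N}.\tag{9}$$

Fix the earlier blocks. Let $F$ and $F'$ be the expected numbers of forward rides under the one-way and two-way choices. Let $g$ and $g'$ be the resulting values of $g_i$. Then $g=F^2/(4N)-\delta F$ and $g'\ge\delta(q-F')$. Since $F^2/(4N)-2\delta F\ge-4N\delta^2=-q\delta/2$,
$$g+g'\ge q\delta/2-\delta(F'-F).\tag{10}$$

First take $q=k$, and put all forward requests first in each block. The plan is $k$-balanced, and causality gives $F'=F$. By (10), we can choose each block with $g_i\ge q\delta/4$. Then (9) is at least $qT/(64N)-N/2$.

Next suppose $D=\min\{\tau,L\}\ge16$. Take $q=\lfloor D/16\rfloor$, and alternate the two directions. The plan is now $1$-balanced. Let $\mu$ and $\mu'$ be the expected numbers of central updates in the block under the two choices.

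Couple the two runs with the same randomness. No taxi dispatched during the block arrives within it. Cell 1 therefore acts identically in both runs until one of them makes a central update. This gives $F'-F\le q(\mu+\mu')$.

By (10), we can choose each block so that $g_i+q\delta\mu_i\ge q\delta/4$, where $\mu_i$ is its expected number of updates. Since $\sum_i\mu_i\le T/\tau\le T/(16q)$, expression (9) is at least $qT/(128N)-N/2$.

Use the construction with the larger $q$. The result follows from $\max\{k,\lfloor D/16\rfloor\}\ge(k+D)/33$. ∎

The upper and lower bounds together give our main theorem.

**Theorem 5.** *Under Assumptions 1–3, let $1\le k\le N$ and $L\le N/(4m)$. The minimax regret per slot,*
$$\mathcal R=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{\lambda_1,\dots,\lambda_T}\frac{\mathrm{Reg}_k}{T},$$
*satisfies*
$$\frac{k+\min\{\tau,L\}}{5000N}\le\mathcal R\le264\,m^{13}\,\frac{k+\min\{\tau,L\}}{N}.$$

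*Proof:* The lower bound follows from Theorem 4. If $\tau\le L$, use Theorem 1. Otherwise use Theorem 3 and $k+L+m^5\le m^5(k+L)$. ∎

## IV. Results for Drifting and Periodic Demand

For structured demand, the same algorithm competes with a clairvoyant, centrally controlled fleet of the same size. Recall that such a fleet earns at most $\mathrm{OPT}_N$ in expectation. Let
$$\eta=\frac1T\sum_{t<T}d_{\mathrm{TV}}(\lambda_t,\lambda_{t+1}).$$

**Corollary 1.** *The algorithm of Theorem 3 satisfies*
$$\frac{\mathrm{Reg}_N}{T}\le\frac{2mN}{T}+6m\sqrt{\eta N}+\frac{264m^8(L+m^5)}{N}.$$
*If the laws $\lambda_t$ have period $W$, it also satisfies*
$$\frac{\mathrm{Reg}_N}{T}\le\frac{mN+W}{T}+\frac{264m^8(W+L+m^5)}{N}.$$
*It needs no knowledge of $\eta$ or $W$.*

*Proof:* Define
$$\psi_t(v)=\mathbb E\max\Big\{0,\ \max_{o\in O_t}[r_t(o)+v_{d_t}-v_o]\Big\}.$$
Linear programming duality gives $\mathrm{OPT}_0=\sum_t\min_v\psi_t(v)$.

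If consecutive sorted coordinates of $v$ differ by more than $1$, shrink that gap to $1$. Terms for trips going up across the gap decrease, and terms for trips going down remain nonpositive. We may therefore restrict to $\operatorname{sp}(v)\le m-1$. The integrand then lies in $[0,m]$, so
$$|\psi_t(v)-\psi_u(v)|\le m\,d_{\mathrm{TV}}(\lambda_t,\lambda_u).$$

Divide time into intervals of length $Q$. In each, use a minimizer $v$ for its first slot. If the laws have total variation $\eta'$ over the interval, then $\psi_t(v)\le\min\psi_t+2m\eta'$ there. An $N$-balanced plan earns at most $\sum_t\psi_t(v)+2mN$ in the interval. Hence
$$\mathrm{OPT}_N\le\mathrm{OPT}_0+2mN\lceil T/Q\rceil+2mQ\eta T.$$
Choose $Q=\lceil\sqrt{N/\eta}\rceil$, or $Q=T$ if $\eta=0$, and apply Theorem 3 with $k=0$.

For periodic laws, let $P=\min_v\sum_{t\le W}\psi_t(v)$. By duality, some plan on one period earns $P$ and has $Z_W=0$. Its repetition is $W$-balanced, so $\mathrm{OPT}_W\ge\lfloor T/W\rfloor P$. A minimizer of span at most $m-1$ gives $\mathrm{OPT}_N\le\lfloor T/W\rfloor P+mN+W$. Apply Theorem 3 with $k=W$. ∎

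## V. Conclusion

Under the conditions of Theorem 5, minimax regret on a fixed map has order $(k+\min\{\tau,L\})/N$. Taxis serving customers can carry enough information for order-optimal dispatch without a central node, however demand separates and reconnects the city. Central updates improve this order only when they come much more often than once per maximal trip time. With one-slot trips, they do not improve it at all.

The bounds leave a large polynomial gap in $m$, most of it due to the couriers, and we report no simulations. The guarantees without a central node are informative only when the fleet is large relative to the number of taxis that can be traveling at once. Theorem 4 shows that some such spare capacity is necessary in the worst case. Its construction uses changing demand and some negative profits, so it does not settle whether the $L/N$ term is necessary under stationary demand. Pricing and operation without a shared clock also remain open.

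## Appendix

### A. Comparison with Balanced Plans

**Lemma 5.** *Let $U_t\in\mathbb R^m$ be determined by $c_1,\dots,c_{t-1}$, with $\operatorname{sp}(U_1)=0$. Suppose random variables $\beta_t\ge0$ satisfy $r_t(o)+U_t(d_t)-U_t(o)\le\beta_t$ for all $o\in O_t$. Then*
$$\mathrm{OPT}_k\le\mathbb E\sum_{t\le T}\beta_t+2k\,\mathbb E\sum_{t<T}\operatorname{sp}(U_{t+1}-U_t).$$

*Proof:* Fix a $k$-balanced plan, and write $\bar U_t=\mathbb EU_t$. Multiply the hypothesis by $\varphi_t(c_t,o)$, sum, and take expectations. Since $U_t$ is independent of $c_t$, the plan earns at most
$$\mathbb E\sum_t\beta_t-\sum_t\bar U_t\cdot(Z_t-Z_{t-1})=\mathbb E\sum_t\beta_t+\sum_{t<T}(\bar U_{t+1}-\bar U_t)\cdot(Z_t-Z_T).$$
Here we used $\bar U_1\cdot Z_T=0$. Each $Z_t$ has zero sum and $\ell_1$-norm at most $2k$, so $|v\cdot Z_t|\le k\operatorname{sp}(v)$ for every $v$. Convexity of the span completes the proof. ∎

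### B. Bounds on Imbalance

**Lemma 6.** *Let $G$ be a positive integer, let $R\ge0$, and put $f(A)=G|A|(m-|A|)$.*

*(a) Suppose $v(A')\ge-f(A')-R$ for all $A'\subseteq S$, and $v(A)=-f(A)-R+g$ for a nonempty proper set $A$. With $h=-G(m-2|A|)$,*
$$v_o\le h-G+g\quad(o\in A),\qquad v_d\ge h+G-g\quad(d\notin A).$$

*(b) Let $X$ start at zero and change by moves $\mathbf 1_d-\mathbf 1_o$. If at most $R$ moves are made when $X_d-X_o\ge2G$, then $|X_s|\le G(m-1)+R$ throughout.*

*(c) For any sequence of moves from zero, the sum of $X_o-X_d$, evaluated before each move, is at most the number of moves.*

*Proof:* (a) Write $v_o=v(A)-v(A\setminus\{o\})$ and $v_d=v(A\cup\{d\})-v(A)$. Then use
$$f(A)-f(A\setminus\{o\})=G-h,\qquad f(A\cup\{d\})-f(A)=-G-h.$$

(b) Let $R'$ count the exceptional moves made so far. We prove by induction that $X(A)\ge-f(A)-R'$ for all $A$. An exceptional move preserves these inequalities. By integrality, another move could break one only by leaving a set for which equality holds. Part (a) with $g=0$ shows that such a move is exceptional, a contradiction. Now take $A=\{s\}$ and its complement.

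(c) A move with $o\ne d$ changes $\|X\|_2^2/2$ by $1-(X_o-X_d)$. Sum over the moves and use $\|X\|_2^2\ge0$. ∎
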